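# Reinforcement Learning by Policy Iteration for Average Reward without Recurrence or Continuity: The Price of Aggregation and Convergence Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of Gosavi (2004) for $Q$-$P$-Learning concerns finite semi-Markov decision problems in which one state is reached within $m$ jumps, with positive probability, under every policy. We remove both finiteness and recurrence. With nearest-neighbor encoding and a restart rate selected by simulation, the algorithm converges almost surely to the optimal average reward on any separable metric state space. The optimal average reward must be the same from all states, and occupation measures must not lose mass. No continuity, minorization or mixing condition is needed, and policies may have several recurrent classes. Examples show that no learner can dispense with either hypothesis. When the recurrent state exists, we also bound the loss caused by a fixed encoder, independently of the state space. The encoder accuracy required is, in the worst case, the reciprocal of a tower of exponentials of height $\Theta(m)$.

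**Keywords:** reinforcement learning, average reward, policy iteration, state aggregation

## 1. Introduction

In a semi-Markov decision problem (SMDP), each action produces a reward, a delay and a new state, and the controller seeks the largest long-run reward per unit time. Markov decision problems (MDPs) are the case of unit delays. Reinforcement learning (RL) solves such problems from simulated transitions.

For discounted reward, nearest-neighbor and quantized $Q$-Learning are known to be nearly optimal when the model is continuous in the state (Shah & Xie, 2018; Kara, Saldi & Yüksel, 2023).

For average reward and finitely many states, Gosavi (2004) introduced $Q$-$P$-Learning, a model-free form of policy iteration. His Theorem 3 asserts optimality when one state is recurrent under all policies. The relative value iteration method of Abounadi, Bertsekas and Borkar (2001) has since been extended to weakly communicating SMDPs (Yu, Wan & Sutton, 2025). It has also been extended to multichain MDPs with a known transition graph (Yu & Heidt, 2026).

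For average reward on general state spaces, the closest results are those of Ormoneit and Glynn (2002), Kara and Yüksel (2023), and Bicer, Kara and Yüksel (2025). Their main learning guarantees combine continuity of the transition law with a minorization condition, which forces every policy to mix at a common geometric rate. Kara and Yüksel also indicate a route to near optimality through discounting. Van Roy (2006) showed that the loss due to aggregation depends critically on how the states within a cell are weighted.

Thus the finite theory allows policies that do not mix, while the general theory relies on mixing and continuity. We prove two results.

- **Convergence without recurrence or continuity (Theorem 3).** One algorithm, which uses no model constants, covers finite weakly communicating SMDPs, measurable SMDPs with a minorization condition, and problems with arbitrarily slow mixing.
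- **The price of aggregation (Theorem 2).** Under Gosavi's recurrence condition, made uniform in the state, the loss is controlled by the *mean* error with which the encoder represents optimal $Q$-factors. We give upper and lower bounds of tower type on the accuracy required.

Several ingredients are borrowed. The aggregated model is that of Singh, Jaakkola and Jordan (1995). Errors are propagated in an integral norm, as in Munos (2003). The treatment of the reward rate follows Dinkelbach (1967), and the link between restarts and discounting goes back to Ross (1968). Markov noise is handled by the Poisson equation (Benveniste, Métivier & Priouret, 1990). Nearest-prototype cells in metric spaces are used as in Györfi and Weiss (2021). Our condition on occupation measures is a controlled analogue of one in Hanneke (2021).

Section 2 gives the framework, Section 3 defines the encoded $Q$-factors, and Section 4 presents the algorithm. Section 5 examines the hypotheses through examples. Section 6 contains the convergence analysis, and Section 7 concludes.

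## 2. The Markov and semi-Markov decision framework

The state space $S$ is a separable metric space, and there are $d$ actions. An action unavailable in some state is treated there as a copy of an available one. Action $a$ in state $i$ produces a next state $j$, a reward $r$ and a time $t\ge0$, whose joint law is Borel measurable in $i$. Let $p(\cdot\mid i,a)$ be the law of $j$, and let $\bar r(i,a)$ and $y(i,a)$ be the means of $r$ and $t$. Throughout,

$$\mathbb E[(|r|+t)^2\mid i,a]\le M^2,\qquad y(i,a)\ge y_0>0. \tag{1}$$

A *strategy* may be randomized and history dependent. A *policy* is a Borel map from states to actions. The states visited are $X_0,X_1,\dots$, and $r_n,t_n$ belong to the jump from $X_n$. The average reward of a strategy $\sigma$ is

$$\rho_\sigma(i)=\liminf_{n\to\infty}\frac{\mathbb E_i^\sigma\sum_{j<n}r_j}{\mathbb E_i^\sigma\sum_{j<n}t_j}.$$

Put $\bar\rho=1+M/y_0$, $\;c^\rho_a=\bar r(\cdot,a)-\rho y(\cdot,a)$ and $p_af(i)=\int f(j)\,p(dj\mid i,a)$. A policy $\pi$ in place of $a$ means $a=\pi(i)$. Uniform exploration has the kernel $p_u=d^{-1}\sum_ap_a$.

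We use one classical fact. A discounted problem with bounded measurable mean rewards and finitely many actions has a policy that is optimal among all strategies from every state (Blackwell, 1965).

### 2.1. Problems with a recurrent state

*Assumption A.* There are a state $s$, an integer $m$ and $q>0$ such that $N=\min\{n\ge1:X_n=s\}$ satisfies $\mathbb P_i^\pi(N\le m)\ge q$ for all states $i$ and policies $\pi$.

For finite $S$ this is Gosavi's assumption. Under it, $C$ denotes constants depending only on $m,q,d,M,y_0$. Define

$$K_af(i)=\int_{j\ne s}f(j)\,p(dj\mid i,a),\qquad R=\sum_{n<N}r_n,\qquad T=\sum_{n<N}t_n,\qquad \tau_\pi=\mathbb E_s^\pi T.$$

The following facts are standard. Appendix A.1 gives the proof.

**Theorem 1.** *Let Assumption A hold, and put $H=m/q$.*

*(a) For every strategy and initial state, $\mathbb EN\le H$ and $\mathbb P(N>n)\le2^{-\lfloor n/\lceil2H\rceil\rfloor}$. In particular, $y_0\le\tau_\pi\le MH$.*

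*(b) The function $V_\rho(i)=\max_\pi\mathbb E_i^\pi[R-\rho T]$ is Borel and satisfies*

$$V_\rho=\max_aQ_\rho(\cdot,a),\qquad Q_\rho(\cdot,a)=c_a^\rho+K_aV_\rho.$$

*For $|\rho|\le\bar\rho$, both functions are bounded by $C$ and are $C$-Lipschitz in $\rho$.*

*(c) A policy earns $\rho_\pi=\mathbb E_s^\pi R/\tau_\pi$ from every state. No strategy earns more than $\rho^*=\max_\pi\rho_\pi$, and $V_{\rho^*}(s)=0$.*

### 2.2. Problems without a recurrent state

Given a number $\rho^*$ and an integer $l\ge1$, define

$$u_\pi^l(i)=\frac1l\,\mathbb E_i^\pi\sum_{n\ge0}(1-1/l)^n(r_n-\rho^*t_n),\qquad u^l(i)=\max_\pi u^l_\pi(i).$$

*Assumption B.*

*(B1)* There is a number $\rho^*$ such that $u^l(i)\to0$ for every $i$ as $l\to\infty$.

*(B2)* For every $i$ and all Borel sets $U_k\downarrow\varnothing$,

$$\lim_{k\to\infty}\ \sup_{\pi,\,n}\ \frac1n\sum_{j<n}\mathbb P_i^\pi(X_j\in U_k)=0.$$

Condition (B1) says that the optimal reward rate, in the vanishing discount sense, is the same from all states. For countable $S$, condition (B2) is tightness of the occupation measures. Neither condition involves a rate or any uniformity in $i$.

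## 3. RL with an encoder

An *encoder* is a partition of $S$ into $\kappa<\infty$ Borel cells. A finite set of prototypes defines one by sending each state to its nearest prototype, with ties broken by index. A *table* is a function $Q(i,a)$ that is constant in $i$ on each cell, and a *cell policy* is a policy constant on each cell. Greedy policies break ties by a fixed order.

Let Assumption A hold. Uniform exploration has the stationary law

$$\mu(U)=\mathbb E_s\sum_{n<N}1_U(X_n)\Big/\mathbb E_sN,\qquad \mu(\{s\})\ge1/H.$$

Since $p_\pi\le d\,p_u$, every policy satisfies

$$\mu K_\pi\le\mu p_\pi\le d\mu. \tag{2}$$

Hence $\mu$-null sets are never visited from $s$. We discard null cells and read relations between functions $\mu$-almost everywhere. Write $\|f\|=\int|f|\,d\mu$ and $\|Q\|=\sum_a\|Q(\cdot,a)\|$.

Let $\Pi$ average a function over each cell with respect to $\mu$, and put $G_a=\Pi K_a$. For a cell policy, $G_\pi=\Pi K_\pi$, and (2) gives $\|G_\pi f\|\le d\|f\|$. The operator $G_\pi$ describes the *aggregated chain*, in which the state is redrawn within its cell before every jump and a jump to $s$ ends the path. Its mean lifetime is

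$$W_\pi=\sum_{n\ge0}G_\pi^n1,$$

which Lemma 1 shows to be finite. The encoded values and $Q$-factors of $\pi$ are

$$v_{\pi,\rho}=\sum_{n\ge0}G_\pi^n\Pi c_\pi^\rho,\qquad \bar Q_{\pi,\rho}(\cdot,a)=\Pi c_a^\rho+G_av_{\pi,\rho}. \tag{3}$$

Thus $\bar Q_{\pi,\rho}(\cdot,\pi)=v_{\pi,\rho}$, and $|v_{\pi,\rho}|\le CW_\pi$ when $|\rho|\le\bar\rho$. The *encoding error* is

$$\alpha=\sup_{|\rho|\le\bar\rho}\|\Pi Q_\rho-Q_\rho\|.$$

It involves only optimal $Q$-factors. The true $Q$-factors of the policies met during learning may be represented badly.

## 4. $Q$-$P$-Learning

Figure 1 gives the basic algorithm. Its inputs are an encoder, the state $s$, a learning rate $\beta\in(0,1]$ and positive integers $E_{\max},n_{\max},h_{\max}$. We write $\theta=\beta n_{\max}$.

> **Step 1.** Choose any table $P$. Set $\rho=-\infty$ and $E=1$.
>
> **Step 2.** Let $\pi$ be greedy for $P$. Simulate $h_{\max}$ cycles from $s$ to $s$ under $\pi$. Let $\hat\rho$ be their total reward divided by their total time, or $0$ if that time is $0$. Set $\rho\leftarrow\max(\rho,\hat\rho)$.
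>
> **Step 3 (policy evaluation).** Set $Q=0$. Starting at $s$, make $n_{\max}$ jumps with uniformly random actions. After each jump $(i,a,j,r,t)$, update the entry for the cell of $i$:
> $$Q(i,a)\leftarrow(1-\beta)Q(i,a)+\beta\big[r-\rho t+1_{\{j\ne s\}}Q(j,\pi(j))\big].$$
>
> **Step 4 (policy improvement).** Set $P\leftarrow Q$. If $E=E_{\max}$, return the policy greedy for $P$. Otherwise increase $E$ by one and go to Step 2.

*Figure 1.* $Q$-$P$-Learning with an encoder.

*Comment 1.* Figure 1 differs from Gosavi's algorithm in three respects.

- The learning rate is constant within a phase.
- Step 2 uses complete cycles and keeps the largest estimate so far.
- The continuation term is dropped at $s$. This implements his remark about fixing the $Q$-factors there. Without such a device the evaluation map commutes with the addition of constants and is not a contraction.

Now suppose only that the simulator can be restarted at some state $i_0$. Let $\zeta$ be the law of the state reached from $i_0$ after $n$ uniformly random actions, where $n\ge0$ has probability $2^{-n-1}$. This law can be simulated, and

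$$\zeta(\{i_0\})\ge\tfrac12,\qquad \zeta p_\pi\le2d\,\zeta. \tag{4}$$

The *restarted problem* $\mathcal M_l$ has one extra state $\partial$. After each original jump, the next state is replaced by $\partial$, independently, with probability $1/l$. From $\partial$, every action gives reward $0$, takes time $1$ and leads to a state drawn from $\zeta$. This problem satisfies Assumption A with $s=\partial$, $m=2$ and $q=1/l$.

> For $k=1,2,\dots$:
>
> **Step 1.** Take a set $Z_k$ of at most $k$ prototypes. Use its nearest-neighbor cells, together with the cell $\{\partial\}$.
>
> **Step 2.** For each $l\le k$, run Figure 1 on $\mathcal M_l$ with $E_{\max}=k$, $\beta=k^{-9}$, $n_{\max}=k^{11}$ and $h_{\max}=k^3$. Call the result $\pi_{k,l}$.
>
> **Step 3.** Simulate each $\pi_{k,l}$ for $k^3$ fresh cycles of the same problem $\mathcal M_k$. Output the policy $\pi_k$ with the largest ratio of total reward to total time.

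*Figure 2.* $Q$-$P$-Learning without a recurrent state.

*Comment 2.* We require $\operatorname{dist}(i,Z_k)\to0$ for $\zeta$-almost every $i$. The first $k$ points of a dense sequence will do. By separability, so will the first $k$ points of an independent sample from $\zeta$, almost surely.

*Comment 3.* Without continuity, the encoding error may decrease arbitrarily slowly. Step 3 uses simulation to find a horizon $l$ for which the current encoder is adequate.

## 5. Case study

### 5.1. Problems that satisfy Assumption B

Suppose the Bellman equation $V=\max_a(c_a^{\rho^*}+p_aV)$ has a bounded Borel solution. Expected partial sums of $r_n-\rho^*t_n$ are then at most $2\sup|V|$, and at least $-2\sup|V|$ under a greedy policy. This gives (B1). For (B2), note that $\mathbb P_i^\pi(X_n\in U)\le d^np_u^n1_U(i)$, so any bounded range of times is harmless.

*Finite weakly communicating SMDPs.* The Bellman equation has a solution (see Yu, Wan & Sutton, 2025), and (B2) is trivial.

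*Assumption A.* Theorem 1 supplies the bounded solution. Conditioning on the last visit to $s$ gives

$$\mathbb P_i^\pi(X_n\in U)\le\sum_{j\ge0}\big[K_\pi^j1_U(i)+K_\pi^j1_U(s)\big].$$

The tail of this series is uniformly geometric, so (B2) holds.

*Minorization.* Suppose $p_\pi^m(i,\cdot)\ge q\varphi$ for a probability $\varphi$ and all $i,\pi$. For $n\ge L$, the laws of $X_n$ and $X_L$ differ by at most $(1-q)^{\lfloor L/m\rfloor}$, which gives (B2). Expected partial sums are within a uniform constant of their stationary values. This gives (B1) with $\rho^*=\sup_\pi\rho_\pi$.

### 5.2. Yield management in a changing market

Let the state be $(x,z)$. The finite component $x$ records the booking period and the seats sold, and it is reset when the flight leaves, after a fixed number of jumps. The market state $z$ is a Markov chain unaffected by $x$ or the actions. Its law converges in total variation to $\varphi$ from each starting point, however slowly. Fares and demand are measurable functions of the state, subject to (1).

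Let $w_\rho(z)$ be the optimal expected total of $r-\rho t$ over one flight, and let $\rho^*$ solve $\int w_\rho\,d\varphi=0$. The optimal $n$-jump total at $\rho^*$ is $o(n)$. One policy attains it up to a constant, so (B1) holds. If $U_k\downarrow\varnothing$, their projections on the $z$ coordinate also decrease to $\varnothing$, so (B2) holds. Assumption A and minorization both fail when, for instance, $z$ is a Gaussian autoregression with a nonzero coefficient.

### 5.3. Why both conditions are needed

The next two examples have two actions, unit times, initial state $0$, and a hidden correct action $b_i$ in state $i$.

*Without (B1).* From $0$, move to $i\ge1$ with probability $2^{-i}$. Action $b_i$ returns to $0$, and the other action leads to an absorbing state. The reward is $0$ in the absorbing state and $1$ elsewhere. Condition (B2) holds and the optimal average reward from $0$ is $1$. A policy that is wrong at even one $i\ge1$ earns $0$.

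*Without (B2).* From $i\ge0$, move to $0$ with probability $2^{-i-1}$ and otherwise to $i+1$. The reward is $1_{\{a=b_i\}}$. Condition (B1) holds with $\rho^*=1$. The chain eventually stops returning to $0$, so a policy earns the density of the set on which it is correct, when that density exists.

Choose the $b_i$ by independent fair coins. After finitely many simulated transitions, the bits of unvisited states remain independent and fair. Every policy output by any learner therefore earns, almost surely, $0$ in the first example and $1/2$ in the second. By Fubini's theorem, each learner fails in this way on some fixed sequence $(b_i)$. The second example also shows why $q$ must be uniform in Assumption A.

## 6. Convergence analysis

We first treat Figure 1 with a fixed encoder. Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(n+1)=2^{\operatorname{tow}(n)}$.

**Theorem 2.** *(a) For every $\eta\in(0,1)$ there is $\delta>0$, depending only on $\eta,m,q,d,M,y_0$, with the following property. If Assumption A holds and*

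$$\alpha\le\delta,\qquad E_{\max}\ge1/\delta,\qquad\theta\ge\kappa/\delta,$$

*then the policy returned by Figure 1 satisfies*

$$\mathbb P(\rho_\pi<\rho^*-\eta)\le\frac{E_{\max}}{\delta}\Big(\beta\theta^3+\frac1{h_{\max}}\Big).$$

*With the other parameters fixed, one can take $1/\delta\le\operatorname{tow}(O(m))$.*

*(b) Let $d=2$, $q=y_0=1$, $M=2$, $\eta=1/4$ and $m=3h+2$, with $h$ large. Every $\delta$ with this property satisfies $1/\delta\ge\operatorname{tow}(h-1)$, even if only finite MDPs are considered.*

*Remark 1.* For finite $S$ with one cell per state, $\alpha=0$. Taking $\eta$ below the smallest positive loss of a policy recovers the conclusion of Gosavi's Theorem 3, together with a bound on the failure probability.

Our main result is the following.

**Theorem 3.** *Let Assumption B hold, and let the prototypes be as in Comment 2. No strategy earns more than $\rho^*$ from any state. Almost surely, the policies output by Figure 2 satisfy*

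$$\rho_{\pi_k}(i)\to\rho^*$$

*in the original SMDP, for $i=i_0$ and for every other $i$ with $\zeta(\{i\})>0$.*

*Remark 2.* For finite $S$, it follows that $\pi_k$ is eventually exactly optimal from every state reachable from $i_0$.

### 6.1. Proof of Theorem 2

*Recurrence of the aggregated chain.* The main difficulty is that Assumption A does not pass directly to the aggregated chain when $m>1$. Redrawing the state within its cell can undo the progress made toward $s$. Inequality (2) limits this effect.

For $B\ge1$, put $b=d+B+2$. Let $\Phi(B)$ be the result of applying the map $z\mapsto e^{3bz}$ to $1/q$ a total of $m-1$ times.

**Lemma 1.** *For every encoder, every cell policy $\pi$ and every $B\ge1$,*

$$\int e^{BW_\pi}d\mu\le e^{B\Phi(B)}.$$

**Proof:** We omit the subscript $\pi$. If $W$ were infinite on some cell, the finite substochastic matrix $G$ would have a closed class with row sums one. Its union $U$ would satisfy $K1_U=1$ almost everywhere on $U$. By (2), $K^n1=1$ almost everywhere on $U$ for all $n$, contrary to Assumption A. So $W$ is finite.

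Put $Z=\int e^{BW}d\mu\ge1$, $\;f=e^{BW}/Z$, $\;\lambda=f\mu$ and $\Lambda=\int W\,d\lambda$. Jensen's inequality gives $\int f\log f\,d\mu\ge0$, that is, $\log Z\le B\Lambda$. It suffices to prove $\Lambda\le\Phi(B)$.

On the cells, define the probability $\nu=\Lambda^{-1}\sum_n\lambda G^n$. Extend it to $S$ as $\nu=g\mu$, with $g$ constant on cells. Then $g\ge f/\Lambda>0$. For each cell $U$,

$$(\nu K)(U)=\nu(U)-\lambda(U)/\Lambda,\qquad\text{and hence}\qquad\nu(1-K1)=1/\Lambda. \tag{5}$$

Draw $X$ from $\nu$ and make one true jump to $X'$. Put $Y=X'$ if $X'\ne s$, and otherwise draw $Y$ independently from $\lambda$. By (5), the cells of $X$ and $Y$ have the same law. Therefore

$$\ell=\log g(X)-\log g(Y)$$

has mean zero.

We bound its negative part. Since $\ell^-\le g(Y)/g(X)$, inequality (2) gives

$$\mathbb E[\ell^-;X'\ne s]\le\int Kg\,d\mu\le d.$$

On the event $X'=s$, which has probability $1/\Lambda$, we use $\log f\le BW$ to get

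$$\ell^-\le\frac1{g(X)}+\frac{g(Y)}{f(Y)}+BW(Y).$$

This event contributes at most $1+(1+B\Lambda)/\Lambda\le B+2$. Thus $\mathbb E\ell^+=\mathbb E\ell^-\le b$.

Let $0\le\phi\le1$ be Borel and let $x>0$. Splitting according to whether $\ell>x$, and using (2) again,

$$\nu(K\phi)\le\mathbb P(\ell>x)+e^x\int K(g\phi)\,d\mu\le\frac bx+d\,e^x\nu(\phi). \tag{6}$$

Put $a_n=\nu(1-K^n1)$. This sequence is nondecreasing, with $a_1=1/\Lambda$ and $a_m\ge q$. Moreover $a_{n+1}=a_1+\nu(K(1-K^n1))$. If $a_n<1$, apply (6) with $x=\frac12\log(1/a_n)$. Since $a_1\le\sqrt{a_n}\le1/\log(1/a_n)$,

$$a_{n+1}\le a_1+\frac{2b}{\log(1/a_n)}+d\sqrt{a_n}\le\frac{3b}{\log(1/a_n)}.$$

So $1/a_n\le\exp(3b/a_{n+1})$, which also holds when $a_n=1$. Iterating from $n=m-1$ down to $1$ gives $\Lambda\le\Phi(B)$. □

In particular $\|W_\pi\|\le\Phi(1)$, by Jensen's inequality. From (3),

$$\|\bar Q_{\pi,\rho}-\bar Q_{\pi,\rho'}\|\le C|\rho-\rho'|. \tag{7}$$

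We also obtain a uniform tail bound. For cell policies $\pi,\pi'$, monotonicity of $G_{\pi'}^n1$ in $n$ gives $\|G_{\pi'}^L1\|\le\Phi(1)/L$. Using $W_\pi\le x+e^{B(W_\pi-x)}$ with $x=L\log(2d)/B$, we get

$$\|G_{\pi'}^LW_\pi\|\le\varepsilon_L:=\inf_{B\ge1}\Big[\frac{\Phi(1)\log(2d)}B+2^{-L}e^{B\Phi(B)}\Big]. \tag{8}$$

The numbers $\varepsilon_L$ tend to zero and do not depend on the encoder.

*Truncating the policy evaluation phase.* The next estimate is proved in Appendix A.2.

**Lemma 2.** *Suppose $|\rho|\le\bar\rho$, $\theta\ge1$ and $\beta\theta^3\le1$. For every $J\ge1$, the table produced by Step 3 of Figure 1 satisfies*

$$\|Q-\bar Q_{\pi,\rho}\|\le C\big(\varepsilon_J+J^3d^J\kappa/\theta\big)+Y,\qquad\text{where }\ \mathbb EY^2\le C\beta\theta^3.$$

*Policy improvement at a fixed rate.*

**Lemma 3.** *For every $\eta>0$ there are $L$ and $\delta>0$, depending only on $\eta,m,q,d,M,y_0$, such that the following holds. Let $|\rho|\le\bar\rho$ and $\alpha\le\delta$, and let $\pi_0$ be a cell policy. For $0\le e\le L$, let $\pi_{e+1}$ be greedy for a table $Q_e$ with $\|Q_e-\bar Q_{\pi_e,\rho}\|\le\delta$. Then $\pi=\pi_{L+1}$ satisfies*

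$$\tau_\pi(\rho_\pi-\rho)\ge V_\rho(s)-\eta.$$

**Proof:** Write $V=V_\rho$, $v_e=v_{\pi_e,\rho}$ and $\bar Q_e=\bar Q_{\pi_e,\rho}$. Put

$$f=\sum_a|\Pi Q_\rho(\cdot,a)-Q_\rho(\cdot,a)|,\qquad f_e=2\sum_a|Q_e(\cdot,a)-\bar Q_e(\cdot,a)|.$$

Both have norm at most $2\delta$. From (3),

$$\bar Q_e(\cdot,a)=\Pi Q_\rho(\cdot,a)+G_a(v_e-V). \tag{9}$$

We use one comparison twice. Suppose $w\le\phi+G_{\pi'}w$, where $\pi'$ is a cell policy, $\phi\ge0$ and $\|\phi\|\le2\delta$. Suppose also $|w|\le C(W_{\pi_e}+W_{\pi_{e+1}})$. Iterating $J$ times and applying (8) gives

$$\|w^+\|\le C\omega,\qquad\omega:=\inf_{J\ge1}(Jd^J\delta+\varepsilon_J). \tag{10}$$

Here $\omega\ge\delta$, and $\omega\to0$ as $\delta\to0$.

First, (9) with $a=\pi_e$ gives $v_e-V\le f+G_{\pi_e}(v_e-V)$. Hence

$$\|(v_e-V)^+\|\le C\omega. \tag{11}$$

Second, greediness gives

$$v_{e+1}=\bar Q_e(\cdot,\pi_{e+1})+G_{\pi_{e+1}}(v_{e+1}-v_e)\ge\max_a\bar Q_e(\cdot,a)-f_e-G_{\pi_{e+1}}(v_e-v_{e+1}).$$

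The maximum is at least $v_e$, so (10) applies to $w=v_e-v_{e+1}$. Substituting back, we find $v_{e+1}\ge\max_a\bar Q_e(\cdot,a)-f_e'$ with $f_e'\ge0$ and $\|f'_e\|\le C\omega$.

Let $\pi'$ be greedy for the table $\Pi Q_\rho$. Then (9) gives $\max_a\bar Q_e(\cdot,a)\ge V-f-G_{\pi'}(V-v_e)$, and therefore

$$V-v_{e+1}\le G_{\pi'}(V-v_e)+f+f'_e.$$

Iterate this from $V-v_0\le CW_{\pi_0}$. With (8), (9) and (11), we obtain

$$\|Q_L-Q_\rho\|\le C(\varepsilon_L+Ld^L\omega). \tag{12}$$

Finally, let $\Delta=V-Q_\rho(\cdot,\pi)$. Then $0\le\Delta\le C$ and $\|\Delta\|\le2\|Q_L-Q_\rho\|$. Iterating $V=\Delta+c_\pi^\rho+K_\pi V$, and using (2) and Theorem 1(a), gives

$$V(s)-\tau_\pi(\rho_\pi-\rho)=\sum_nK_\pi^n\Delta(s)\le\sum_n\min\big\{Hd^n\|\Delta\|,\ C2^{-\lfloor n/\lceil2H\rceil\rfloor}\big\}.$$

The right side tends to zero with $\|\Delta\|$. By (12), it is at most $\eta$ if we choose $L$ large and then $\delta$ small. □

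*Inexact evaluation of $\rho$.* Step 2 measures the true system, whereas Step 3 evaluates the aggregated one. The two may disagree substantially for intermediate policies. Keeping the largest estimate resolves this.

Let $\pi_E,\hat\rho_E,\rho_E,Q_E$ be the quantities of phase $E$. Fix a small $\delta_0\in(0,1)$, and call the phase *accurate* if

$$|\hat\rho_E-\rho_{\pi_E}|\le\delta_0\qquad\text{and}\qquad\|Q_E-\bar Q_{\pi_E,\rho_E}\|\le\delta_0.$$

Suppose that all phases are accurate, $\alpha\le\delta_0$ and $E_{\max}\ge1/\delta_0$. The sequence $\rho_E$ is then nondecreasing and lies in $[-\bar\rho,\rho^*+\delta_0]$.

Take $(L_1,\delta_1)$ from Lemma 3 for a tolerance $\eta_1$ to be chosen below. For small $\delta_0$, the first half of the run contains a block of phases $e,\dots,e+L_1+1$ over which $\rho_E$ rises by at most $CL_1\delta_0$. This follows by cutting that half into disjoint blocks. By (7), Lemma 3 applies to this block with $\rho=\rho_e$, provided $CL_1\delta_0\le\delta_1$.

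The policy $\pi=\pi_{e+L_1+1}$ is simulated within the block, so $\rho_\pi\le\rho_e+CL_1\delta_0$. If $\rho_e<\rho^*$, an optimal policy shows that $V_{\rho_e}(s)\ge y_0(\rho^*-\rho_e)$. Lemma 3 then gives

$$y_0(\rho^*-\rho_e)\le\eta_1+CL_1\delta_0.$$

By monotonicity, $|\rho_E-\rho^*|\le C(\eta_1+L_1\delta_0)$ throughout the second half of the run.

Now take $(L_2,\delta_2)$ from Lemma 3 for the tolerance $y_0\eta$. Choose $\eta_1$, and then $\delta_0\le\delta_2$, so small that the second half has more than $L_2$ phases and (7) gives $\|Q_E-\bar Q_{\pi_E,\rho^*}\|\le\delta_2$ there. Apply Lemma 3 with $\rho=\rho^*$ to the last $L_2+1$ phases. Since $V_{\rho^*}(s)=0$, the returned policy earns at least $\rho^*-\eta$.

It remains to bound the probability of an inaccurate phase. By Minkowski's inequality, $R$ and $T$ have $L^2$ norms at most $M\sum_n\mathbb P(N>n)^{1/2}\le C$. Since $\tau_\pi\ge y_0$, Chebyshev's inequality gives, conditionally on the earlier phases,

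$$\mathbb P(|\hat\rho_E-\rho_{\pi_E}|>\delta_0)\le C/(h_{\max}\delta_0^2).$$

As long as these estimates are accurate, $|\rho_E|\le\bar\rho$. We may assume $\beta\theta^3\le1$, since otherwise the claimed bound is trivial. In Lemma 2, choose $J$ and then $\delta\le\delta_0$ so that the deterministic term is at most $\delta_0/2$. Summing over the first inaccurate phase bounds the failure probability by

$$C\delta_0^{-2}E_{\max}(\beta\theta^3+1/h_{\max}).$$

Requiring also $\delta\le\delta_0^2/C$ gives the stated bound.

*Size of $\delta$.* The constants $C$ are polynomially bounded in $m$ and $\Phi(1)$. We reached $1/\delta$ by a fixed number of choices. Each choice either costs a bounded number of exponentials or selects $L$ with $\varepsilon_L\le\varepsilon$. By (8), the latter needs only $B=O(\Phi(1)/\varepsilon)$ and $L=O(B\Phi(B)+\log(1/\varepsilon))$.

For $z\ge3b$ we have $e^{3bz}\le\exp(e^z)$. Hence $\Phi(B)$ is at most the $2m$-fold exponential of $3b+1/q$. Each choice thus adds $O(m)$ to the height of the tower. This proves part (a). Part (b) is proved in Appendix A.3. □

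### 6.2. Proof of Theorem 3

In this subsection $C$ depends only on $M$ and $y_0$. Write $\Sigma_n=\sum_{j<n}(r_j-\rho^*t_j)$. Under any strategy,

$$\frac1l\,\mathbb E\sum_{n\ge0}(1-1/l)^n(r_n-\rho^*t_n)=\frac1{l^2}\sum_{n\ge1}(1-1/l)^{n-1}\,\mathbb E\Sigma_n. \tag{13}$$

From state $i$, the left side is at most $u^l(i)$, which tends to zero. Hence $\liminf_n\mathbb E\Sigma_n/n\le0$. The expected duration of $n$ jumps lies in $[ny_0,nM]$, so no strategy earns more than $\rho^*$.

The next lemma shows that good performance at one long horizon persists at all much longer horizons. It takes the place of a mixing assumption.

**Lemma 4.** *Let $l_k\to\infty$, and let $\sigma_k$ be policies with $\liminf_k\int u_{\sigma_k}^{l_k}d\zeta\ge0$. There are $\gamma_k\to0$ such that, for every $B$, every initial law $\lambda\le B\zeta$ and all $k,n$,*

$$\mathbb E_\lambda^{\sigma_k}\Sigma_n\ge-B\gamma_kn-Cl_k. \tag{14}$$

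**Proof:** We first show that the occupation measures $n^{-1}\sum_{j<n}\zeta p_\pi^j$ are uniformly absolutely continuous with respect to $\zeta$. If not, there are sets $U_k$ with $\zeta(U_k)\le2^{-k}$, each of mass at least some $\varepsilon>0$ under one of these measures. The set $U_\infty=\limsup_kU_k$ is $\zeta$-null, so by (4) it is never visited. The sets $\bigcup_{j\ge k}U_j\setminus U_\infty$ decrease to $\varnothing$. Condition (B2) and dominated convergence over the initial state give a contradiction.

Write $w_k=u_{\sigma_k}^{l_k}$. We have $|w_k|\le C$ and $w_k\le u^{l_k}$, so (B1) gives $\int w_k^+d\zeta\to0$. The hypothesis then gives $\int w_k^-d\zeta\to0$. Applying uniform absolute continuity to the sets $\{w_k^->\varepsilon\}$, we find

$$\gamma_k:=\sup_n\frac1n\sum_{j<n}\mathbb E_\zeta^{\sigma_k}w_k^-(X_j)\to0.$$

The discounted evaluation equation can be written as

$$c^{\rho^*}_{\sigma_k}=w_k+(l_k-1)(w_k-p_{\sigma_k}w_k).$$

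Sum it along the path and take expectations. The first term contributes at least $-B\gamma_kn$, and the second telescopes to at least $-Cl_k$. □

Let $\rho_\pi^l$ be the average reward of $\pi$ in $\mathcal M_l$, and let $\rho_*^l=\max_\pi\rho^l_\pi$. The mean cycle time $\tau_\pi^l$ lies in $[ly_0,l(1+M)]$, and Theorem 1(c) gives

$$\int u_\pi^l\,d\zeta=\frac{\tau_\pi^l}{l}(\rho_\pi^l-\rho^*)+\frac{\rho^*}l. \tag{15}$$

The hypothesis of Lemma 4 is therefore equivalent to $\liminf_k\rho_{\sigma_k}^{l_k}\ge\rho^*$. Applying (15) to discount-optimal policies, and using (B1), we also get

$$\liminf_{l\to\infty}\rho_*^l\ge\rho^*. \tag{16}$$

*Each fixed horizon is learned.* Fix $l$, and let $\mu$ be the exploration law of $\mathcal M_l$. By (4), its restriction to $S$ is absolutely continuous with respect to $\zeta$. Let $z_k(i)$ be the prototype nearest to $i$, with $z_k(\partial)=\partial$, and let $\Pi_k$ be the corresponding averaging operator. If $f$ is bounded, and Lipschitz on $S$, dominated convergence gives

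$$\|\Pi_kf-f\|\le2\|f\circ z_k-f\|\to0.$$

Such functions are dense in $L^1(\mu)$, and $\Pi_k$ does not increase norms. So the convergence holds for all $f\in L^1(\mu)$. Since $Q_\rho$ is Lipschitz in $\rho$, the encoding error tends to zero.

At stage $k$ we have $\kappa\le k+1$, $\theta=k^2$ and $E_{\max}(\beta\theta^3+1/h_{\max})=2/k^2$. Theorem 2(a) and the Borel–Cantelli lemma give, almost surely,

$$\rho^l_{\pi_{k,l}}\to\rho_*^l\qquad\text{for every }l. \tag{17}$$

*Some candidate is good at horizon $k$.* Fix a sample path on which (17) holds. By (16) and a diagonal argument, there are $l_k\to\infty$, depending on the path, such that $l_k/k\to0$ and $\sigma_k=\pi_{k,l_k}$ satisfies the hypothesis of Lemma 4. Inserting (14) with $\lambda=\zeta$ into (13) gives

$$\int u^k_{\sigma_k}d\zeta\ge-\gamma_k-Cl_k/k\to0.$$

By (15), $\liminf_k\max_{l\le k}\rho^k_{\pi_{k,l}}\ge\rho^*$.

*The selected policy is good in the long run.* The reward and duration of a cycle of $\mathcal M_k$ have $L^2$ norms at most $1+M\sum_n(1-1/k)^{n/2}\le Ck$. The mean duration is at least $ky_0$. Hence each ratio in Step 3 of Figure 2 errs by more than $\varepsilon\in(0,1)$ with probability at most $C/(k^3\varepsilon^2)$.

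There are $k$ candidates, so the largest error tends to zero almost surely. Therefore $\liminf_k\rho^k_{\pi_k}\ge\rho^*$.

Apply Lemma 4 again, now to $\sigma_k=\pi_k$ and $l_k=k$. If $\zeta(\{i\})>0$, take for $\lambda$ the point mass at $i$, and let $n\to\infty$ in (14). This gives

$$\rho_{\pi_k}(i)\ge\rho^*-\frac{\gamma_k}{y_0\,\zeta(\{i\})}\to\rho^*.\qquad□$$

## 7. Conclusions

With restarts selected by simulation, $Q$-$P$-Learning needs neither a finite state space, nor continuity, nor a recurrent state. When a recurrent state exists, the basic algorithm tolerates an encoding error that is independent of the state space. That tolerance is the reciprocal of a tower of height $\Theta(m)$.

Theorem 3 gives no rate, and it requires finitely many actions and a simulator that can be restarted. Whether its conclusion can be reached from a single trajectory is a natural next question.

## A. Appendices

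### A.1. Proof of Theorem 1

Under a policy, Assumption A gives $\mathbb EN\le H$. Apply the discounted fact of Section 2 to the problem that pays one unit per jump until $N$, and let the discount factor tend to one. This extends the bound to all strategies. Markov's inequality on successive blocks of $\lceil2H\rceil$ jumps gives (a).

The function $(\max_aK_a)^n1$ is the probability of $N>n$ under a suitable strategy. By (a), some power of the map $V\mapsto\max_a(c_a^\rho+K_aV)$ is a contraction on bounded Borel functions. Its fixed point satisfies $V\ge c_\pi^\rho+K_\pi V$, with equality for a greedy policy. Iteration identifies it with $V_\rho$. The bounds in (b) follow from (a) and (1).

Let $\rho^*=\sup_\pi\mathbb E^\pi_sR/\tau_\pi$. Since $\tau_\pi$ is bounded, $V_{\rho^*}(s)=0$, and a greedy policy attains the supremum. Thus $K_aV_{\rho^*}=p_aV_{\rho^*}$. Summing the Bellman inequality along a path shows that no strategy earns more than $\rho^*$. The same argument for a single policy, with equality, gives the formula for $\rho_\pi$. □

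### A.2. Proof of Lemma 2

Write $\bar n=n_{\max}$ and $\bar Q=\bar Q_{\pi,\rho}$, and let $|\cdot|_\infty$ be the maximum norm on tables. Define $(\Gamma Q)(\cdot,a)=G_a[Q(\cdot,\pi)]$. Let $\mathsf D$ be diagonal, with entry $\mu(U)/d$ at the cell-action pair $(U,a)$. The matrix $\mathsf A=I-\beta\mathsf D+\beta\mathsf D\Gamma$ is nonnegative and substochastic.

Write Step 3 as $Q_{n+1}=Q_n+\beta F_n(Q_n)$, and put $f(Q,i)=\mathbb E[F_n(Q)\mid X_n=i]$. Its stationary mean is $\bar f(Q)=\mathsf D(\Gamma-I)(Q-\bar Q)$. Therefore

$$Q_{\bar n}-\bar Q=-\mathsf A^{\bar n}\bar Q+\beta\sum_{n<\bar n}\mathsf A^{\bar n-1-n}\big(F_n(Q_n)-\bar f(Q_n)\big). \tag{18}$$

*The random term.* We have $|Q_{n+1}|_\infty\le|Q_n|_\infty+\beta|r_n-\rho t_n|$. So $|Q_n|_\infty$ has $L^2$ norm at most $C\theta$, and $|Q_{n+1}-Q_n|_\infty$ has $L^2$ norm at most $C\beta\theta$.

Under uniform exploration, define

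$$\psi(Q,i)=\mathbb E_i\sum_{n<N}\big(f(Q,X_n)-\bar f(Q)\big).$$

The definition of $\mu$ gives $\psi(Q,s)=0$, and hence $f-\bar f=\psi-p_u\psi$. In the maximum norm, $\psi$ is bounded by $C(1+|Q|_\infty)$ and is $C$-Lipschitz in $Q$. We can now write

$$F_n(Q_n)-\bar f(Q_n)=\xi_n+\psi(Q_n,X_n)-\psi(Q_n,X_{n+1}),$$

where $\xi_n$ is a martingale difference and $\mathbb E|\xi_n|_\infty^2\le C\theta^2$.

By orthogonality, the $\xi_n$ contribute a term of second moment at most $C\beta^2\bar n\theta^2=C\beta\theta^3$ to each coordinate of (18).

Sum the $\psi$ terms by parts. Successive powers of $\mathsf A$ differ by at most $2\beta$ in operator norm. So we obtain two boundary terms of $L^2$ norm at most $C\theta$, and fewer than $\bar n$ terms of $L^2$ norm at most $C\beta\theta$. After multiplication by $\beta$, their total is at most $C\beta\theta^2\le C(\beta\theta^3)^{1/2}$.

The weights in $\|\cdot\|$ sum to $d$. Hence the norm $Y$ of the random term in (18) satisfies $\mathbb EY^2\le C\beta\theta^3$.

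*The deterministic term.* Let $w=\sum_n\Gamma^n1$, so that $|\bar Q|\le Cw$. The matrix $\mathsf A$ describes a chain that waits at $(U,a)$ for a geometric time of mean $d/(\beta\mu(U))$. It then makes a move according to $\Gamma$, which may end the path. Start this chain from the law $\mu(U)/d$, and number its moves $0,1,\dots$. Then $\|\mathsf A^{\bar n}w\|/d$ is the expected number of moves made after step $\bar n$.

We have $(\Gamma^{J+1}w)(\cdot,a)=G_aG_\pi^JW_\pi$. By (8), the moves numbered above $J$ contribute at most $d\varepsilon_J$.

One of the first $J+1$ moves occurs after step $\bar n$ only if one of their waiting times exceeds $\bar n/(J+1)$. After $n$ moves, the chain is in cell $U$ with probability at most $d^n\mu(U)$, by (2). Markov's inequality bounds the probability that the next wait is this long by

$$\sum_Ud^n\mu(U)\,\frac{d}{\beta\mu(U)}\,\frac{J+1}{\bar n}=\frac{d^{n+1}(J+1)\kappa}{\theta}.$$

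These moves contribute at most $(J+1)^3d^{J+1}\kappa/\theta$, and the lemma follows. □

### A.3. Proof of Theorem 2(b)

We construct a region that the true system leaves within $m$ jumps, but in which the aggregated chain stays for a very long time.

Put $x_1=\dots=x_{2h+1}=1$, and $x_{j+1}=x_j2^{x_j}$ for $2h<j\le3h$. Then $D:=x_{3h+1}\ge\operatorname{tow}(h)$. Let $e_j=1$ for $j\le2h$, and $e_j=1-x_j$ for $2h<j\le3h$.

The states are $s$ and the pairs $(n,j)$ with $0\le n\le D$ and $1\le j\le3h+1$. Give $(n,j)$ the weight $2^{-n}/x_j$. Its *successor* is $(n+e_j,j+1)$, provided $j\le3h$ and this pair is a state. A successor has exactly half the weight of its unique predecessor. Call a pair *initial* if it has no predecessor.

All times equal $1$. With $\epsilon=36/D$, the actions are as follows.

- At a pair, action 1 pays $1$ and moves to the successor, or to $s$ if there is none. Action 2 pays $0$ and moves to $s$.
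- At $s$, action 1 pays $0$. With probability $\epsilon$ it moves to an initial pair, chosen in proportion to weight, and otherwise it stays at $s$. Action 2 pays $1/2$ and stays at $s$.

Assumption A holds with $m=3h+2$ and $q=1$. For large $h$ we have $\rho^*=1/2$, and every policy using action 1 at $s$ earns at most $\epsilon m<1/4$.

The cells are $\{s\}$ and the *levels* $\{(n,j):1\le j\le3h+1\}$. Under uniform exploration, a successor is visited half as often as its predecessor. So $\mu$ is proportional to weight on the pairs, and their total mass is at most $\epsilon m$. Since $|Q_\rho|\le4m$ for $|\rho|\le\bar\rho=3$,

$$\alpha\le16m^2\epsilon=576m^2/D. \tag{19}$$

*The aggregated lifetime.* Under action 1, the aggregated chain draws $j$ independently at each step, with probability proportional to $1/x_j$, and changes its level by $e_j$. The path ends if $j=3h+1$ or the level leaves $[0,D]$. We need three estimates.

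1. The pairs $(0,j)$ with $j\le2h+1$ are initial and have weight one, while the total weight is at most $2(3h+1)$. So entry occurs at level $0$ with probability at least $1/3$.
2. The value $j=3h+1$ has probability at most $1/(2D)$. It is therefore avoided for $D$ steps with probability at least $1/2$.
3. Given that it is avoided, the increments are independent and at most $1$. Their mean is
$$\frac{\sum_{j\le3h}e_j/x_j}{\sum_{j\le3h}1/x_j}\ge\frac{2h-h}{3h}=\frac13.$$

A random walk with such increments stays positive after time $0$ with probability at least $1/3$, by the classical ballot argument. Indeed, let $g_n$ be the probability of positivity through step $n$. Time reversal shows that $g_n$ is also the probability of a strict record at step $n$. Each record raises the maximum by at most one, so $g_1+\dots+g_n\ge n/3$. As $g_n$ is nonincreasing, its limit is at least $1/3$.

Starting at level $0$, the walk cannot exceed level $D$ in $D$ steps. The mean aggregated lifetime after entry is thus at least $D/18$.

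*The policy returned.* Consider exact evaluation with any $\rho\in[0,2/3]$. On every level and under every cell policy, the encoded value is at least $-\rho$. Hence $\bar Q(\cdot,1)\ge1-2\rho$ there, while $\bar Q(\cdot,2)=-\rho$. After one improvement, action 1 is used on all levels. From then on,

$$\bar Q(s,1)-\bar Q(s,2)\ge\epsilon(1-\rho)D/18-\tfrac12\ge\tfrac16.$$

Fix any $E_{\max}\ge2$, and let $\theta\to\infty$, $\beta\theta^3\to0$ and $h_{\max}\to\infty$. All estimates of $\rho$ then lie in $[0,2/3]$ with probability tending to one. Every cell has positive mass, so by Lemma 2 the strict comparisons above also hold with probability tending to one. Figure 1 then returns a policy that loses more than $1/4$.

Any $\delta$ with the property in part (a) must therefore be smaller than $\alpha$. By (19), $1/\delta\ge D/(576m^2)\ge\operatorname{tow}(h-1)$ for large $h$. □
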